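# Estimating Entropy over Data Streams with High Confidence and Fast Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sketch that estimates the entropy of a stream of insertions and deletions with non-negative frequencies to within $1\pm\epsilon$, with probability $1-\delta$. It uses $O\big(\frac{\log(1/\delta)}{\epsilon^2\log^2(1/\epsilon)}\big)$ words, takes $O\big(1+\frac{\log(1/\delta)}{\log(1/\epsilon)}\big)$ worst-case time per update, and answers queries in constant time.¹

¹ A word has $\Theta(\log(NM/\epsilon))$ bits, where $N$ is the domain size and $M$ bounds the sum of the frequencies. Arithmetic (including division) and bitwise operations on words take unit time. Time bounds exclude a one-time initialization.

## 1 Introduction

A network monitor that watches the entropy of its traffic has little memory and little time for each packet. It is also consulted very often, so each answer must have a very small probability of error. The usual way to lower this probability is to run many copies of an estimator, which multiplies the work done for every packet.

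We model the input as a sequence of updates $(i,v)$, each adding an integer $v$ to the frequency $f_i$ of an item $i\in\{0,\ldots,N-1\}$. We work in the *strict update model*: at all times every $f_i$ is non-negative, and $m=\sum_i f_i$ is at most a known bound $M$. The stream does not depend on the random choices of the algorithm.

The entropy of the stream is $H=\sum_{i:f_i>0}\frac{f_i}{m}\ln\frac{m}{f_i}$. The task is to keep an estimate of $H$ with small relative error available as the stream evolves.

*Prior Work.* We quote bounds for the case where $N$, $1/\epsilon$ and the stream length are polynomial in $M$. Bhuvanagiri and Ganguly [2] achieve relative error $\epsilon$ on strict update streams with
$$O\Big(\frac{\log^5 M}{\epsilon^3(\log\frac1\epsilon+\log\log M)}\log\frac1\delta\Big)$$
bits. For constant $\delta$, Harvey, Nelson and Onak [8] reduce this to $\epsilon^{-2}\log M$ words, up to factors polynomial in $\log\frac1\epsilon$ and $\log\log M$. They assume a random oracle, whose removal costs another factor of $\log M$. For *additive* error, $O(\epsilon^{-2}\log\frac1\delta)$ counters and a random oracle suffice [5, 13], but each arrival changes every counter. Combining [8] with the moment estimator of [11] gives polylogarithmic update time, at the price of further logarithmic factors in space.

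A lower bound of $\Omega(\epsilon^{-2}/\log^2\frac1\epsilon)$ bits is shown in [4]. Later work treats additive error for insert-only streams [9] and against adaptive adversaries [7]. The time cost of repetition is studied in [1], for COUNT-MIN and COUNTSKETCH tables with a constant number of buckets.

*Contributions.* Our main result is the following.

**Theorem 1.** *Let $0<\epsilon\le\frac12$ and $0<\delta\le\frac13$. There is an algorithm for strict update streams whose estimate at any fixed time satisfies $|\hat H-H|\le\epsilon H$ with probability at least $1-\delta$. It uses*
$$O\Big(\frac{\log(1/\delta)}{\epsilon^2\log^2(1/\epsilon)}\cdot\log\frac{NM}{\epsilon}\Big)$$
*bits, including all its random bits. In the worst case, an update takes time $O\big(1+\frac{\log(1/\delta)}{\log(1/\epsilon)}\big)$ and a query takes time $O(1)$.*

In the range above, the space is smaller than in [2, 8]. The main point, however, is the dependence of the time on $\delta$. Even a constant-time estimator takes time $\Theta(\log\frac1\delta)$ once it is boosted by the usual median. In Theorem 1 the time stays constant down to $\delta=\epsilon^c$, for every fixed $c$.

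For example, take a stream of $T$ updates and $\epsilon\le T^{-\Omega(1)}$. With $\delta=T^{-2}$, each update takes constant time, and all $T$ estimates are correct with probability at least $1-1/T$.

The speed is not bought with extra space. The next bound is a routine combination of the reductions in [4, 10, 12]. In its range, it shows that the space in Theorem 1 is optimal whenever $N\le M^{O(1)}$.

**Theorem 2.** *Let $\epsilon$ be below a sufficiently small constant, $e^{-1/\epsilon}\le\delta\le\frac13$, $M\ge\epsilon^{-4}$ and $N\ge\epsilon^{-3}\log_2M$. Any one-pass algorithm with the accuracy guarantee of Theorem 1 uses $\Omega\big(\frac{\log(1/\delta)}{\epsilon^2\log^2(1/\epsilon)}\log M\big)$ bits.*

We do not claim that the update time is optimal when it is super-constant. The constants in our bounds are large and have not been optimized.

*Organization.* Section 2 develops a constant-time sketch with small variance and much smaller bias. Section 3 raises its confidence and proves Theorem 1. The appendices contain a variance calculation and the proof of Theorem 2.

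## 2 The STABLE-MIN algorithm

For a non-negative vector $x$, write $|x|=\sum_ix_i$, $\psi_i(x)=x_i\ln(|x|/x_i)$ and $\Psi(x)=\sum_i\psi_i(x)$. Zero entries are ignored. Thus $\Psi(f)=mH$. This section estimates $\Psi$ using $O(K)$ words, where $K$ is a sufficiently large power of two and $\log K$ is at most a constant times the word size. The letter $C$ denotes absolute constants that may change from line to line.

*Preliminaries.* Let $x^S$ be the restriction of $x$ to a set $S$. Let $top_k$ be the set of the $k$ largest items, with ties broken arbitrarily, and let $res_k(x)$ be the mass outside it.

If the items are partitioned into sets $S$ whose masses form the vector $\mu$, then
$$\Psi(x)=\Psi(\mu)+\sum_S\Psi(x^S).\tag{1}$$
An item outside $top_k$ has $x_i\le|x|/k$. Hence, as observed in [2],
$$res_k(x)\ln k\le\Psi(x).\tag{2}$$
If $k\ge3$ and $S$ contains at most one item of $top_k$, then
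$$\Psi(x^S)\le2\sum_{i\in S\setminus top_k}\psi_i(x).\tag{3}$$
Indeed, a top item $i_0$ contributes $x_{i_0}\ln(|x^S|/x_{i_0})\le|x^S|-x_{i_0}$. Every other item contributes at most $\psi_i(x)$ and satisfies $x_i\le\psi_i(x)$.

For independent uniform $u,u'\in(0,1)$, let $\mathcal Z$ be the law of $Z=\frac1u+\alpha(u)+\gamma(u')$, where
$$\alpha(u)=\pi(1-u)\cot\pi u-\frac1u+\ln\frac{\pi(1-u)}{\sin\pi u},\qquad\gamma(u')=-\ln\ln\frac1{u'}.$$
This is the negative of the maximally skewed stable variable of Clifford and Cosma. We use two known results.

**Theorem 3.** [5, Table 1 and Lemma 2.2] *If $x\ge0$, $|x|=1$ and the $Z_i$ are independent with law $\mathcal Z$, then $\sum_ix_iZ_i-\Psi(x)$ has law $\mathcal Z$.*

**Theorem 4.** (Esseen's inequality [16, Ch. V]) *Let $F,F_0$ be distribution functions with characteristic functions $\varphi,\varphi_0$, and suppose $F_0$ is differentiable with $F_0'\le1$. For every $T>0$,*
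$$\sup|F-F_0|\le C\int_{-T}^T\frac{|\varphi(\xi)-\varphi_0(\xi)|}{|\xi|}\,d\xi+\frac CT.$$

The density of $Z$ is at most $1$, because this holds for its independent Gumbel summand $\gamma(u')$. The function $\alpha(u)+\ln u$ extends smoothly to $[0,1]$, so $Z-1/u$ has finite moments of all orders. Comparing $Z$ with $1/u$ gives, for $t>0$, $T\ge1$ and $r\in\{2,4\}$,
$$\Pr\{|Z|>t\}\le\frac Ct,\qquad\mathsf E\min(Z,T)=\ln T+O(1),\qquad\mathsf E|\min(Z,T)|^r\le CT^{r-1}.\tag{4}$$
By integration, any $W$ with $\Pr\{|W|>t\}\le C/t$ satisfies
$$\mathsf E\min(a|W|,1)\le Ca\big(1+\ln^+(1/a)\big)\quad\text{for all }a>0.\tag{5}$$

**Lemma 1.** *Let $x\ge0$, $|x|=1$, and let the $Z_i$ be 4-wise independent with law $\mathcal Z$. Then $D=\sum_ix_iZ_i-\Psi(x)$ satisfies $\Pr\{D>t\}\le C/t$ and $\Pr\{D\le-t\}\le C/t^4$ for all $t>0$.*

*Proof.* We may assume that $t$ exceeds a large constant. For $T\ge1$, let $S_T=\sum_i\min(x_iZ_i,T)$. By (4),
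$$\mathsf ES_T=\Psi(x)+\ln T+O(1),\qquad\sum_i\mathsf E|\min(x_iZ_i,T)|^r\le CT^{r-1}\quad(r=2,4).$$
If $D>t$, then either some $x_iZ_i$ exceeds $t$, or $S_t-\mathsf ES_t>t/2$. Each event has probability at most $C/t$, by the union bound and Chebyshev's inequality respectively. If $D\le-t$, then $S_1-\mathsf ES_1<-t/2$. The fourth central moment of $S_1$ is $O(1)$, which gives the second bound. □

*The STABLE-MIN structure.* Give each item three variables $Z_{i1},Z_{i2},Z_{i3}$ with law $\mathcal Z$. Put $Z_i^{\min}=\min_jZ_{ij}$ and $W_{ij}=Z_{ij}-Z_i^{\min}$. Under full independence, Theorem 3 gives
$$\mathsf E\Big[\min_j\sum_ix_iW_{ij}\Big]=\Psi(x).$$
Every item has a zero weight in some row $j$. The minimum is therefore exact on a single item, and a dominant item disturbs it little. We hash the items into $K$ buckets, use this estimator in each bucket, and combine the results by (1).

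Keeping a few stable counters per bucket follows [15, 11]. To generate them, we combine the two-level hashing of [14] with pairwise independent seeds, as in [11, 12].

### 2.1 Algorithm

*Hashing.* Fix a prime $p\in[N^2K^3,2N^2K^3]$. A *random polynomial* is a uniform polynomial of degree at most $8$ over $\mathbb F_p$, independent of all the others. Two random polynomials, with values reduced modulo $K$, give item $i$ a *bucket* $h(i)$ and a *slot* $s(i)$. Both maps are 9-wise independent and take each value with probability at most $2/K$.

For each row $j\in\{1,2,3\}$ and slot $c$, store random polynomials $P_{jc}$ and $Q_{jc}$. Define
$$U_{ij}=\big(P_{j,s(i)}(i)+h(i)\,Q_{j,s(i)}(i)\big)\bmod p.$$
Define $U'_{ij}$ in the same way from a second set of polynomials.

*Weights.* Tabulate $\alpha$ and $\gamma$ at the points $(a+\frac12)/K$, $0\le a<K$. The stored values $\tilde\alpha,\tilde\gamma$ are multiples of $1/K$ with error at most $1/K$. Let $\hat u_{ij}=(\lfloor KU_{ij}/p\rfloor+\frac12)/K$, and define $\hat u'_{ij}$ likewise. The algorithm uses
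$$\tilde Z_{ij}=\frac1K\Big\lfloor\frac{Kp}{U_{ij}+1}\Big\rfloor+\tilde\alpha(\hat u_{ij})+\tilde\gamma(\hat u'_{ij}),\qquad\tilde W_{ij}=\tilde Z_{ij}-\min_l\tilde Z_{il}.$$

*Logarithms.* Let $\ell_a=\lfloor K^2/(K+a)\rfloor/K$. Let $L$ be the continuous function on $[1,\infty)$ with $L(1)=0$ and slope $2^{-e}\ell_a$ on the interval $2^e[1+\frac aK,1+\frac{a+1}K)$, for integers $e\ge0$ and $0\le a<K$. On this interval,
$$L(z)=e\Sigma_K+\Sigma_a+\ell_a\Big(2^{-e}z-1-\frac aK\Big),\qquad\text{where }\Sigma_a=\frac1K\sum_{a'<a}\ell_{a'}.$$
We store the $\Sigma_a$. The leading bit of an integer can be found in constant time [6], so $L$ can be evaluated exactly at integers in constant time.

For a non-negative integer vector $\mu$, put $\Psi_L(\mu)=|\mu|L(|\mu|)-\sum_b\mu_bL(\mu_b)$, with $L(0)=0$. Since $|zL'(z)-1|\le2/K$, each difference $L(|\mu|)-L(\mu_b)$ with $\mu_b>0$ is within a factor $1\pm2/K$ of $\ln(|\mu|/\mu_b)$. Hence
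$$|\Psi_L(\mu)-\Psi(\mu)|\le2\Psi(\mu)/K.\tag{6}$$

*Estimator.* On input $x$, bucket $b$ keeps its mass $\mu_b$ and the three counters $\sum_{h(i)=b}x_i\tilde W_{ij}$. Let $\tilde\Phi_b(x)$ be the smallest of the three. The estimate is
$$\hat\Psi(x)=\Psi_L(\mu)+\sum_b\tilde\Phi_b(x).$$
An update changes only $|\mu|$ and one bucket, so $\hat\Psi$ is maintained in constant time. All numbers are dyadic rationals that fit in $O(1)$ words, so the arithmetic is exact. The structure occupies $O(K)$ words.

### 2.2 Analysis

We first study an idealized estimator. Let $u_{ij}=(U_{ij}+\omega_{ij})/p$ and $u'_{ij}=(U'_{ij}+\omega'_{ij})/p$. Here the $\omega$'s are independent, uniform on $(0,1)$, and used only in the analysis. The pairs $(u_{ij},u'_{ij})$ define variables $Z_{ij}$ with law $\mathcal Z$. Put
$$\Phi_b(y)=\min_j\sum_{h(i)=b}y_iW_{ij}.$$

For $b\ne b'$, the polynomials $P_{jc}+bQ_{jc}$ and $P_{jc}+b'Q_{jc}$ are independent and uniform. Given $h$ and $s$, we therefore have two properties.

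**I1:** The variables of any two different buckets are independent of each other.

**I2:** Within a bucket, the families belonging to different (row, slot) pairs are mutually independent, and each family is 9-wise independent.

The next lemma shows that the bias decays faster than $K^{-1/2}$. Section 3 depends on this margin. Truncated inclusion–exclusion is used for a similar purpose in [12].

**Lemma 2.** *For every fixed $y\ge0$, every $h$ and every bucket $b$,*
$$\mathsf E_s\big|\mathsf E[\Phi_b(y)\mid h,s]-\Psi(y^b)\big|\le CK^{-3/5}\big(|y^b|+\Psi(y^b)\big).$$

*Proof.* By homogeneity, assume $y=y^b$ and $|y|=1$. Let $\kappa=1+\Psi(y)$ and $D_j=\sum_iy_iZ_{ij}-\Psi(y)$. Then
$$\Phi_b(y)=\Psi(y)+\min_jD_j-\sum_iy_iZ_i^{\min}.$$
Fix $s$. By I2, the $D_j$ are independent with a common distribution function $F$. Let $F_0$ be the distribution function of $\mathcal Z$, and let $\Delta=\sup|F-F_0|$. The bias equals
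$$\int_{-\infty}^\infty\big[(1-F(t))^3-(1-F_0(t))^3\big]\,dt.$$
By Lemma 1, the absolute value of the integrand is at most $C\Delta/t^2$ for $t\ge1$, at most $3\Delta$ for $|t|\le1$, and at most $C\min(\Delta,t^{-4})$ for $t\le-1$. So the absolute bias is at most $C\Delta^{3/4}$.

To bound $\Delta$, fix a row $j$ and a real $\xi$. Put $\chi_i=\exp(\sqrt{-1}\,\xi y_iZ_{ij})-1$ and $a_i=\mathsf E|\chi_i|$. By (5),
$$\sum_ia_i\le C\kappa|\xi|\big(1+\ln^+(1/|\xi|)\big).$$
Let $I$ be the set of items in one slot. Grouping the subsets of size at least $9$ by their nine smallest elements gives
$$\prod_{i\in I}(1+\chi_i)=\sum_{J\subseteq I,\,|J|\le8}\ \prod_{i\in J}\chi_i+\sum_{J\subseteq I,\,|J|=9}\ \prod_{i\in J}\chi_i\prod_{i\in I,\ i>\max J}(1+\chi_i).$$
The first sum has the same expectation as under full independence. Since $|1+\chi_i|=1$, the second has expected modulus at most $\sum_{|J|=9}\prod_{i\in J}a_i$, under both 9-wise and full independence.

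Different slots are independent, and characteristic functions have modulus at most $1$, so the errors of the slots add. By Theorem 3, $|\varphi(\xi)-\varphi_0(\xi)|$ is therefore at most twice the sum of $\prod_{i\in J}a_i$ over the 9-sets $J$ that lie in a single slot. A given 9-set does so with probability at most $(2/K)^8$. Theorem 4 now yields, for $T\ge1$,
$$\mathsf E_s\Delta\le C(\kappa T)^9K^{-8}+C/T.$$
Taking $T=K^{4/5}/\kappa$ gives $\mathsf E_s\Delta\le C\kappa K^{-4/5}$. If this $T$ is below $1$, the same bound is trivial. By Jensen's inequality, $\mathsf E_s\Delta^{3/4}\le C\kappa K^{-3/5}$. □

The variance is controlled by pairs of distinct items alone.

**Lemma 3.** *For every fixed $y\ge0$ and all $h$, $s$ and $b$,*
$$\mathsf{Var}[\Phi_b(y)\mid h,s]\le C\sum_{i\ne i',\ h(i)=h(i')=b}y_iy_{i'}.$$

*Proof.* See Appendix A. □

### 2.3 Error in the estimate

We next compare the stored weights with the ideal ones.

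**Lemma 4.** *There is an event $\mathcal G$ of probability at least $1-6/K$ such that $\mathsf E[|\tilde Z_{ij}-Z_{ij}|\mathbf 1_{\mathcal G}]\le C\ln K/K$ for all $i,j$. Moreover, $\Pr\{|\tilde Z_{ij}|>t\mid h\}\le C/t$.*

*Proof.* Let $\mathcal G$ be the event that all $3N$ values $U_{ij}$ are at least $\sqrt{pK}$. It fails with probability at most $6N\sqrt{K/p}\le6/K$. Dropping subscripts, on $\mathcal G$ we have
$$0\le\frac1u-\frac p{U+1}\le\frac p{U^2}\le\frac1K.$$

Both $|\alpha'(z)|$ and $|\gamma'(z)|$ are at most $C/(z(1-z))$. Thus
$$|\alpha(u)-\alpha(\hat u)|\le C\Big|\ln\frac u{\hat u}\Big|+C\Big|\ln\frac{1-u}{1-\hat u}\Big|,$$
and similarly for $\gamma$. We always have $|u-\hat u|\le\frac1K$ and $\frac1{2K}\le\hat u\le1-\frac1{2K}$. Hence $|\ln(u/\hat u)|$ is at most $2/(Ku)$ when $u\ge2/K$, and at most $|\ln(Ku)|+\ln3$ otherwise. Its mean is $O(\ln K/K)$, and the other logarithm is symmetric. The three roundings add at most $3/K$, which proves the first claim.

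For the second claim, the first summand of $\tilde Z$ lies in $[0,1/u]$. The other two have bounded mean absolute value, so Markov's inequality applies. The law of $\tilde Z$ does not depend on $h$. □

The error splits into a centered part and a much smaller remainder.

**Theorem 5.** *Let $k=\lceil K^{1/4}\rceil$. For every fixed non-negative integer vector $x$ with $|x|\le M$, we have $\hat\Psi(x)=\Psi(x)+\mathcal E_1+\mathcal E_2$, where*
$$\mathsf E\,\mathcal E_1=0,\qquad\mathsf E\,\mathcal E_1^2\le\frac{C\,res_k(x)^2}K,\qquad\Pr\{|\mathcal E_2|>K^{-11/20}\Psi(x)\}\le CK^{-1/20}.$$

*Proof.* If $\Psi(x)=0$, the estimate is exact, so assume $\Psi(x)>0$. Obtain $y$ from $x$ by zeroing the items of $top_k$. By (1) and (2), both $\Psi(y)$ and $|y|$ are at most $\Psi(x)$. Define
$$\mathcal E_1=\sum_b\big(\Phi_b(y)-\mathsf E[\Phi_b(y)\mid h,s]\big).$$
Its mean is zero. Two items share a bucket with probability at most $2/K$, so I1 and Lemma 3 give $\mathsf E\,\mathcal E_1^2\le C|y|^2/K$.

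Let $I$ be the set of non-top items that share a bucket with a top item. Each item is in $I$ with probability at most $2k/K$. Put $\tilde W_i=\max_j\tilde W_{ij}$. By Lemma 4, $\Pr\{\tilde W_i>t\mid h\}\le C/t$.

Let $\mathcal A$ be the event that $\mathcal G$ holds, the top items lie in distinct buckets, and $y_i\tilde W_i\le|x|$ for all $i\in I$. It fails with probability at most $6/K+k^2/K+Ck/K=O(K^{-1/2})$.

By (1), $|\mathcal E_2|$ is at most the sum of the following five terms. We bound the expectation of each, multiplied by $\mathbf 1_{\mathcal A}$.

1. The term $|\Psi_L(\mu)-\Psi(\mu)|$ is at most $2\Psi(x)/K$, by (6).
2. The term $\sum_b|\mathsf E[\Phi_b(y)\mid h,s]-\Psi(y^b)|$ contributes at most $CK^{-3/5}\Psi(x)$, by Lemma 2.
3. The term $\sum_b|\tilde\Phi_b(y)-\Phi_b(y)|$ is at most $2\sum_iy_i\max_j|\tilde Z_{ij}-Z_{ij}|$. It contributes at most $C\Psi(x)\ln K/K$, by Lemma 4.
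4. The term $\sum_b|\Psi(x^b)-\Psi(y^b)|$ involves only buckets with a top item. By (3), it is at most $2\sum_{i\in I}\psi_i(x)$ on $\mathcal A$. It contributes at most $4k\Psi(x)/K$.
5. The term $\sum_b|\tilde\Phi_b(x)-\tilde\Phi_b(y)|$ involves the same buckets. In each, consider a row where the top item has weight zero. This shows that, on $\mathcal A$,
$$0\le\tilde\Phi_b(y)\le\tilde\Phi_b(x)\le\sum_{i\in I,\ h(i)=b}\min(y_i\tilde W_i,|x|).$$
By (5), each minimum has mean at most $C\psi_i(x)$ given $h$. The term contributes at most $Ck\Psi(x)/K$.

Altogether $\mathsf E[|\mathcal E_2|\mathbf 1_{\mathcal A}]\le CK^{-3/5}\Psi(x)$. Markov's inequality completes the proof. □

## 3 Estimating Entropy

With Chebyshev's inequality alone, Theorem 5 pays for confidence with a factor of $1/\delta$ in space. We avoid this by dividing the items among groups and clipping the estimate of each group to a narrow window. Truncation is a standard way to obtain sub-Gaussian error from a variance bound; see, for example, [3]. Here it is applied to disjoint parts of the stream, so an update visits only one part.

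The contributions of the groups must be of comparable size, even when a few items dominate the stream. We arrange this with a finer partition into cells, whose masses are stored exactly.

*Groups and cells.* Let $G=\lfloor K^{1/48}\rfloor$ and $1\le\lambda\le\frac12\ln G$. A fresh random polynomial, reduced modulo $G^7$, assigns each item to one of $G^7$ *cells*. The cells are divided into $G$ *groups* of $G^6$ cells each. An item falls in a given cell with probability at most $2/G^7$, and in a given group with probability at most $2/G$.

Let $\nu$ be the vector of cell masses, and let $\nu^g$ be its part in group $g$. Define
$$\Gamma_g=\sum_{\text{cells }c\text{ of }g}\Psi(f^c).$$
By (1), $\Gamma_g=\Psi(f^g)-\Psi(\nu^g)$ and $\Psi(f)=\Psi(\nu)+\sum_g\Gamma_g$.

*Estimator.* Each group runs four STABLE-MIN sketches on its substream. All $4G$ sketches are independent. They provide four estimates of $\Gamma_g$,
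$$A_{g,r}=\hat\Psi_{g,r}(f^g)-\Psi_L(\nu^g),\qquad r=0,1,2,3.$$
Let $\theta\le1$ be the largest integer power of two not exceeding $\sqrt{G/(\lambda K)}/\ln K$. Three of the estimates locate a window, and the remaining one is clipped to it:
$$\Pi_g=\mathrm{med}(A_{g,1},A_{g,2},A_{g,3}),\qquad\hat\Gamma_g=\mathrm{med}\big(A_{g,0},\,(1-\theta)\Pi_g,\,(1+\theta)\Pi_g\big).\tag{7}$$
The output is the fraction
$$\hat H=\frac1m\Big(\Psi_L(\nu)+\sum_g\hat\Gamma_g\Big),$$
or $0$ if $m=0$. An update affects one cell and one group, so the numerator is maintained exactly in constant time. The space is $O(GK)$ words. The output is exact when $H=0$, so we assume $H>0$ below.

**Lemma 5.** *With probability at least $1-5/G$, every group has $\Gamma_g\le6\Psi(f)/G$.*

*Proof.* The top $G^3$ items lie in distinct cells except with probability $1/G$. In that case, (3) gives $\Gamma_g\le2S_g$, where $S_g$ is the sum of $\psi_i(f)$ over the non-top items of group $g$.

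Items of rank at least $3$ have frequency at most $m/3$, and $z\ln(m/z)$ increases on $[0,m/3]$. Each non-top item therefore has $\psi_i(f)\le\Psi(f)/(G^3-2)\le2\Psi(f)/G^3$. By pairwise independence,
$$\mathsf ES_g\le2\Psi(f)/G,\qquad\mathsf{Var}\,S_g\le4\Psi(f)^2/G^4.$$
Thus $\Pr\{S_g>3\Psi(f)/G\}\le4/G^2$. A union bound over the groups completes the proof. □

**Lemma 6.** *Let $\Gamma_1,\ldots,\Gamma_G\in[0,B]$ be fixed. Let $X_{g,r}$ be independent, with mean zero and $\mathsf EX_{g,r}^2\le\sigma^2\Gamma_g^2$. Let $\bar\Gamma_g$ be the result of (7) on the inputs $\Gamma_g+X_{g,r}$. With probability at least $1-2e^{-\lambda}-768G\sigma^4/\theta^4$,*
$$\Big|\sum_g(\bar\Gamma_g-\Gamma_g)\Big|\le B\Big(\frac{2\sigma^2G}\theta+\sigma\sqrt{2\lambda G}+3\lambda\theta\Big).$$

*Proof.* Groups with $\Gamma_g=0$ have no error and may be ignored. By Chebyshev's inequality, $|X_{g,r}|>\theta\Gamma_g/4$ has probability at most $16\sigma^2/\theta^2$. The event $|\Pi_g-\Gamma_g|>\theta\Gamma_g/4$ requires two such deviations among three. It therefore occurs in some group with probability at most $3G(16\sigma^2/\theta^2)^2$.

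Condition on values of all the $\Pi_g$ for which it occurs in no group. Then $\eta_g=\bar\Gamma_g-\Gamma_g$ is $X_{g,0}$ clipped to a fixed interval $[-a_g,b_g]$, with $a_g,b_g\in[\theta\Gamma_g/2,\,2\theta\Gamma_g]$. The $\eta_g$ are independent, $|\eta_g|\le2\theta B$, and $\mathsf E\eta_g^2\le\sigma^2B^2$. Since $X_{g,0}$ is centered,
$$|\mathsf E\eta_g|\le\mathsf E\big[|X_{g,0}|\,\mathbf 1\{|X_{g,0}|>\theta\Gamma_g/2\}\big]\le2\sigma^2B/\theta.$$
By Bernstein's inequality,
$$\Big|\sum_g(\eta_g-\mathsf E\eta_g)\Big|\le\sigma B\sqrt{2\lambda G}+\tfrac83\lambda\theta B$$
except with probability $2e^{-\lambda}$. Adding the $G$ biases gives the claim. □

**Lemma 7.** *There is an absolute constant $C_0\ge1$ such that, for all sufficiently large $K$ and $1\le\lambda\le\frac12\ln G$,*
$$\Pr\Big\{|\hat H-H|>\frac{C_0}{\ln K}\sqrt{\frac\lambda{GK}}\;H\Big\}\le3e^{-\lambda}.$$

*Proof.* Fix an assignment of cells that satisfies Lemma 5. Apply Theorem 5 to each of the $4G$ sketches, and let $X_{g,r}$ be its term $\mathcal E_1$.

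Removing the top $G^6$ items from each cell of a group removes at most $G^{12}\le k$ items. By (2),
$$res_k(f^g)\le\sum_{c\text{ of }g}res_{G^6}(f^c)\le\frac{\Gamma_g}{6\ln G}.$$
So Lemma 6 applies with $\sigma=C/(\sqrt K\ln K)$ and $B=6\Psi(f)/G$. Since $\theta=\Theta(\sigma\sqrt{G/\lambda})$, it gives
$$\Big|\sum_g(\bar\Gamma_g-\Gamma_g)\Big|\le\frac C{\ln K}\sqrt{\frac\lambda{GK}}\;\Psi(f),\tag{8}$$
except with probability $2e^{-\lambda}+C\lambda^2/G$.

By Theorem 5 and (6), every $A_{g,r}$ is within $3K^{-11/20}\Psi(f^g)$ of $\Gamma_g+X_{g,r}$, except with total probability $CGK^{-1/20}\le C/G$. If each input of (7) changes by at most $d$, the output changes by at most $2d$. Using (1) and (6),
$$|\Psi_L(\nu)-\Psi(\nu)|+\sum_g|\hat\Gamma_g-\bar\Gamma_g|\le8K^{-11/20}\Psi(f).$$
This is of smaller order than (8), because $\sqrt{GK}\le K^{49/96}$. Dividing by $m$ gives the stated error.

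The total failure probability is at most $2e^{-\lambda}+C\lambda^2/G$. For large $K$ this is at most $3e^{-\lambda}$, since $e^{-\lambda}\ge G^{-1/2}$. □

It remains to choose the parameters.

*Proof.* [Of Theorem 1] We may assume that $\epsilon$ is below a sufficiently small constant, since this changes the bounds only by constant factors. Set
$$\lambda=\min\Big\{5\ln\frac1\delta,\ \frac1{200}\ln\frac1\epsilon\Big\}\ge5.$$
Let $K$ be the least power of two with $GK\ln^2K\ge C_0^2\lambda/\epsilon^2$. Then $\epsilon^{-1}\le K\le\epsilon^{-3}$, so $\lambda\le\frac12\ln G$. By minimality,
$$GK=O\Big(\frac\lambda{\epsilon^2\log^2(1/\epsilon)}\Big).$$
By Lemma 7, one copy of the estimator has relative error at most $\epsilon$, except with probability $3e^{-\lambda}$.

Let $n$ be the least odd integer with $n\ge4\ln(1/\delta)/\lambda$. Run $n$ independent copies and report their median. Since $\lambda\ge5$, the median fails with probability at most
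$$2^n(3e^{-\lambda})^{n/2}\le e^{-\lambda n/4}\le\delta.$$

We have $n\lambda=O(\log\frac1\delta)$, so the $O(nGK)$ words meet the stated space bound. All hash functions and tables are included in this count. An update takes constant time in each copy, after which linear-time selection recomputes the median. The total is $O(n)=O\big(1+\frac{\log(1/\delta)}{\log(1/\epsilon)}\big)$. A query reads the stored median. □

*Streams with negative frequencies.* Non-negativity is used in Theorem 3, and in obtaining bucket and cell masses from single counters. The construction therefore does not cover the general update model.

## A Proof of Lemma 3

*Proof.* Fix $h$ and $s$, and assume $y=y^b$ and $|y|=1$. Let item $1$ be the largest, and put $R=1-y_1$. Since $\sum_{i\ne i'}y_iy_{i'}=1-\sum_iy_i^2\ge R$, it suffices to bound the variance by $CR$.

If $R=0$, then $\Phi_b(y)=0$. Otherwise let $y'=(y_i/R)_{i\ne1}$, and define
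$$D_j=\sum_{i\ne1}y'_iZ_{ij}-\Psi(y'),\qquad V=\sum_{i\ne1}y'_iZ_i^{\min},\qquad A=\min_j(y_1W_{1j}+RD_j).$$
Then $\Phi_b(y)=R\Psi(y')+A-RV$. It suffices to show that $\mathsf EV^2\le C$ and $\mathsf EA^2\le CR$.

By Lemma 1, $Z_i^{\min}$ has upper tail $O(t^{-3})$ and lower tail $O(t^{-4})$. Its second moment is thus finite, and convexity gives $\mathsf EV^2\le C$. Next, $A\ge R\min_jD_j$, so by Lemma 1 the negative part of $A$ has second moment at most $CR^2$.

For the positive part, condition on $Z_{11},Z_{12},Z_{13}$. By I2, the $D_j$ remain independent, and the variables within each remain 8-wise independent with law $\mathcal Z$. So Lemma 1 still applies to each $D_j$.

Let $0=W_{(1)}\le W_{(2)}\le W_{(3)}$ be the sorted weights of item $1$. The event $A>t$ requires all three rows to exceed $t$. The row with weight zero alone gives $\Pr\{A>t\}\le CR/t$. Using all three rows,
$$\Pr\{A>t\mid Z_{11},Z_{12},Z_{13}\}\le\frac{CR}t\prod_{l=2,3}\Big(\frac Ct+\mathbf 1\{W_{(l)}>t/2\}\Big).$$

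Let $t\ge1$. By (4), $\Pr\{W_{(3)}>t/2\}\le C/t$. If $W_{(2)}>t/2$, then either $Z_1^{\min}<-t/4$ or two of the $Z_{1j}$ exceed $t/4$. This has probability at most $C/t^2$. The product therefore has mean at most $C/t^2$, so $\Pr\{A>t\}\le CR/t^3$. Finally,
$$\mathsf E(A^+)^2=\int_0^\infty2t\Pr\{A>t\}\,dt\le CR\int_0^\infty\min(1,t^{-2})\,dt\le CR.\qquad\square$$

## B Proof of Theorem 2

The geometric blocks below come from [12], and the large alphabet from [10].

*Proof.* A constant number of repetitions lowers the error probability to $\delta/16$. Let $q=\lfloor1/\delta\rfloor\ge3$. Let $n$ be the largest odd integer at most $c/(\epsilon\ln\frac1\epsilon)^2$, where $c$ is a small constant. Put $t=\lceil C_1n\ln q\rceil$, where $C_1$ is a large constant, and $J=\lfloor\log_2(M/3t)\rfloor$. For small $\epsilon$ we have $3t\le\epsilon^{-3}$. Hence $J=\Omega(\log M)$ and $2tJ\le N$.

Alice holds a uniform array $z\in[q]^{J\times n}$. There are independent public random signs $r(a,l,y)$ for $a\in[t]$, $l\in[n]$ and $y\in[q]$. For each $j\in[J]$ and $a\in[t]$, she inserts $2^j$ copies of the item
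$$\Big(j,\ a,\ \mathrm{sign}\sum_lr(a,l,z_{jl})\Big).$$
She then sends the memory state to Bob.

Suppose Bob knows the rows $z_{j'}$ for $j'>j$ and wants $z_{jl}$. He deletes the items of those rows. For each candidate $y$, working from a copy of the resulting state, he inserts $2^j$ copies of $(j,a,r(a,l,y))$ for every $a$ and queries the entropy. All these streams are strict and have mass at most $M$.

Let $Q_y$ be the number of Bob's items that coincide with Alice's. The final mass $m<3t2^j$ is known to Bob, and
$$mH=(\text{a known quantity})-Q_y\,2^{j+1}\ln2.$$
Each block has at most $2t$ items, and block $j-d$ has at most a $2^{-d}$ fraction of the mass. Thus $H\le\ln(2t)+O(1)=O(\ln\frac1\epsilon)$. A correct answer therefore determines $Q_y$ to within $O(\epsilon t\ln\frac1\epsilon)$.

The variable $Q_y$ is binomial with $t$ trials. Its success probability is $\frac12$ if $y\ne z_{jl}$, and $\frac12+\beta$ if $y=z_{jl}$, where
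$$\beta=2^{-n}\binom{n-1}{(n-1)/2}\ge\frac1{4\sqrt n}.$$
For small $c$, Bob's error in $Q_y$ is at most $\beta t/8$. For large $C_1$, Hoeffding's inequality puts $Q_y$ within $\beta t/8$ of its mean, except with probability $1/(16q)$. By a union bound over the candidates, the largest estimate identifies $z_{jl}$ with probability at least $7/8$.

By Fano's inequality, the message carries at least $\frac12\log_2q$ bits of information about $z_{jl}$, given the public randomness and the later rows. The entries of $z$ are independent, so the chain rule shows that the message has length
$$\Omega(nJ\log q)=\Omega\Big(\frac{\log(1/\delta)}{\epsilon^2\log^2(1/\epsilon)}\log M\Big).\qquad\square$$
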